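\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\E}{\mathbf E}
\newcommand{\Prob}{\mathbf P}
\newcommand{\tree}{\mathcal T}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dv}{div}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Universal Distributed Mean Estimation:\\ Unknown Structure vs Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study one-round estimation of the mean of $n$ vectors in the unit ball of $\R^d$, held by $n$ nodes that share a random seed with a server. The vectors lie in an arbitrary compact set $K$, which the server knows and the nodes do not. We ask for one choice of encoders that achieves mean squared error $(w(K)^2+4^{-r})/T$ for every $K$, where $w$ is the Gaussian width. We prove that the least expected number of bits is $\Theta(rT\log Q)$, where $Q=\min\{n,d,T,nd/T\}$, provided that $Q$ exceeds an absolute constant and $\log_2d\le r\le\min\{d,T\}$. For $d\ll T\ll n$, nodes that know $K$ need $\Theta(T)$ bits to reach error $w(K)^2/T$, so universality costs a factor of order $r\log d$. The optimal order is attained by random rotation followed by sparsification, repeated a random number of times with doubling support size. The decoder computes $O(\log d)$ projections onto the convex hull of $K$ per node, and is unbiased when $T\ge d$. If $T$ is sufficiently large in terms of $d$ and $r$, the server does not need to know $K$ either.
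\end{abstract}

\section{Introduction}

Vectors $X_1,\dots,X_n$ in the Euclidean unit ball $\B\subset\R^d$ are stored on $n$ nodes. Each node sends one message to a server, which then estimates
\[
X=\frac1n\sum_{i=1}^nX_i .
\]
We impose no statistical model on the vectors.

The vectors may nevertheless have structure. They may be close to last round's average, lie near a subspace, or be sparse in some dictionary. We describe such structure by a \emph{domain} $K$ containing the vectors. In federated learning, a server that has seen many rounds may know much about $K$, while a device that has just joined knows nothing about it. Describing $K$ to the device can take far more bits than the device was going to send. We determine how much communication is needed when the encoders must be fixed without reference to the domain.

\subsection{Background and Contributions}

Kone\v cn\'y and Richt\'arik \cite{KR} let each node send a random subset of its coordinates and replace the others by a \emph{node center}. They showed that adapting the parameters of the encoder to the data lowers the error, and asked whether a preliminary random rotation can lower it further \cite[Section 7.2]{KR}. Suresh et al.\ \cite{SYKM} proved that, on the whole ball, the minimax error with $C\lesssim nd$ bits has order $\min\{1,d/C\}$.

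Later work exploits particular kinds of structure. Mayekar et al.\ \cite{MJST} assume that the server holds a vector near each $X_i$, at a known or unknown distance. The protocols of \cite{Davies,PermK,SSRY,VM} benefit from the vectors being close to each other. In a scalar Gaussian model, Cai and Wei \cite{CW} show that an unknown variance increases the cost of one-round protocols. In these works the unknown is essentially a location or a scale. We know of no earlier result that determines the cost when the shape of the domain is also unknown and arbitrary.

We measure the size of a domain by its Gaussian width
\[
w(K)=\E\max_{x\in K}\langle G,x\rangle,\qquad G\sim N(0,I_d).
\]
This is the appropriate measure for each individual domain: if the nodes know $K$ and $d\ll T\ll n$, then error $w(K)^2/T$ costs $\Theta(T)$ bits (Proposition~\ref{prop:known}, a short consequence of known tools). We call encoders \emph{universal} if they allow error $(w(K)^2+4^{-r})/T$ on all domains at once. The parameter $r$ sets the finest resolution and plays the role of the floating point length in \cite{KR}.

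Our main result, Theorem~\ref{thm:main}, is that the least expected cost of universal one-round encoders with a shared seed is
\begin{equation}\label{eq:main}
\Theta(rT\log Q),\qquad Q=\min\{n,\ d,\ T,\ nd/T\},
\end{equation}
whenever $Q$ exceeds an absolute constant and $\log_2d\le r\le\min\{d,T\}$.

The upper bound gives an answer to the question about rotations. With uniform sampling and a linear decoder, a rotation gains nothing (Example~\ref{ex:linear}). If the support size is random and heavy-tailed, and the server moves the node centers as it reads a message, then rotation and sparsification attain \eqref{eq:main}.

The lower bound applies to all encoders, including nonlinear and correlated ones, and to biased decoders. It follows from an inequality that every protocol satisfies (Theorem~\ref{thm:budget}). Each pair of a scale and an effective dimension takes its own share of the communication budget, and these shares add up. There are about $r$ scales and $\log Q$ relevant dimensions, which explains the product in \eqref{eq:main}.

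Several ingredients come from elsewhere. Recovery by projecting a linear estimate onto $K$ is standard in compressed sensing \cite{PVY}, and iterating with fresh sketches appears in \cite{PW}. We remove bias by randomized telescoping \cite{RG}, which was applied to gradient compression in \cite{MLMC} and combined with centers chosen by the decoder in \cite{Miao}. Bounding each stage separately would lose a second logarithm. We avoid this with a discrete form of the identity between Gaussian width and integrated projection error \cite{PZ,Zadik}. The lower bound uses the van Trees inequality \cite{GL}, as in \cite{BHO}, a chain of side information in the spirit of \cite{HB}, and the truncated second moment method of soft covering \cite{Cuff}. Its new step is a family of random trees of small width whose communication requirements can all be charged to a single entropy.

\subsection{Outline}

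Section~\ref{sec:model} defines protocols and universality. Section~\ref{sec:enc} describes the encoder and decoder and bounds their error, and Section~\ref{sec:comm} computes the cost. Section~\ref{sec:ex} gives examples. Section~\ref{sec:opt} proves optimality. Section~\ref{sec:further} treats domains unknown to the server and lists open questions.

\section{Protocols and Domains}\label{sec:model}

A protocol uses a random seed $\omega$, independent of the data and available to everyone at no charge. Node $i$ sends a binary string $M_i=\alpha_i(X_i,\omega)$. For each $i$ and $\omega$, the possible strings form a prefix-free set. This set may consist of the empty string alone, so the seed can tell a node to stay silent. The server outputs $Y=\gamma(M_1,\dots,M_n,\omega)$. Private coins are included in $\omega$, which can only help the server.

\begin{definition}[Error and Cost]
The mean squared error on an input is $MSE=\E_\omega\|Y-X\|^2$. The communication cost $C$ is the supremum over inputs of $\E_\omega\sum_i|M_i|$, where $|M_i|$ is the length of $M_i$.
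\end{definition}

A \emph{domain} is a nonempty compact subset of $\B$. An error bound holds \emph{on $K$} if it holds for all $X_1,\dots,X_n\in K$.

\begin{definition}[Universal Encoders]
Let $1\le T\le nd$ and let $r$ be a positive integer. Encoders $\alpha_1,\dots,\alpha_n$ are $(T,r)$-universal if every domain $K$ admits a decoder $\gamma_K$ with
\[
MSE\le\frac{w(K)^2+4^{-r}}{T}\qquad\text{on }K.
\]
The infimum of their costs is denoted by $C^*(n,d,T,r)$.
\end{definition}

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants. Information is measured in nats. We write $\Pi_K$ for the Euclidean projection onto a compact convex set $K$. The width is unchanged by translations, rotations and taking convex hulls, and it satisfies
\begin{equation}\label{eq:width}
\diam(K)^2\le2\pi\,w(K)^2,\qquad w(K+\delta\B)\le w(K)+\delta\sqrt d.
\end{equation}

\begin{example}[Rotation, Sparsification and a Linear Decoder]\label{ex:linear}
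Let $A$ consist of $k$ rows of a uniformly random orthogonal matrix. A node holding $x$ sends $Ax$, and the server forms
\[
z=\mu+\tfrac dkA^\top(Ax-A\mu).
\]
This is the fixed-size support protocol of \cite{KR} in rotated coordinates, with a vector center $\mu$. It is unbiased and has variance $(d/k-1)\|x-\mu\|^2$, exactly as without the rotation. Observe that only the server uses $\mu$.
\end{example}

\section{A Family of Universal Encoding Protocols}\label{sec:enc}

\subsection{Encoding Protocol with Doubling Support}

Fix $1\le T\le nd$ and $r$. Let $J$ be the least $j\ge1$ with $2^{j+7}\ge\min\{d,T\}$. For $1\le j\le J$ put
\[
k_j=\min\{2^{j+7},d\},\qquad p_j=\min\Big\{1,\frac{T}{nk_j}\Big\}.
\]
We also set $k_0=2^7$, $p_0=1$ and $h=2^{-r-\lceil2\log_2d\rceil}$, so that $d^4h^2\le4^{-r}$.

Consider a node holding $x$. The seed supplies independent matrices $A_1,\dots,A_J$, where $A_j$ consists of $k_j$ rows of a uniformly random orthogonal matrix. The \emph{block} $b_j$ is obtained by rounding each entry of $A_jx$ at random, without bias, to a neighboring multiple of $h$. The seed also supplies an independent uniform variable $\tau\in[0,1]$. The node sends the blocks $b_j$ for which $\tau\le p_j$. These form an initial segment, possibly empty. Different nodes use independent randomness.

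\subsection{Decoding Protocol with Moving Node Centers}

The server chooses a nonempty compact convex set $K\subset\R^d$ for the node, and any $\mu_0\in K$. Define
\begin{equation}\label{eq:centers}
z_j=\mu_{j-1}+\frac d{k_j}A_j^\top(b_j-A_j\mu_{j-1}),\qquad
\mu_j=\begin{cases}\Pi_K(z_j)&\text{if }k_j<d,\\ z_j&\text{if }k_j=d.\end{cases}
\end{equation}
The estimate for node $i$ is
\begin{equation}\label{eq:Y}
Y_i=\mu_0+\sum_{j=1}^J\frac{1_{(\tau\le p_j)}}{p_j}(\mu_j-\mu_{j-1}),
\end{equation}
which involves only the blocks that were sent. The output is $Y=\frac1n\sum_iY_i$. Different nodes may be decoded with different sets.

Let $J'=J$ if $k_J<d$, and $J'=J-1$ otherwise. Put
\[
R_j=\E\|\mu_j-x\|^2,\qquad S=\sum_{j=0}^{J'}k_jR_j,
\]
and write $S_i$ for the value of $S$ at node $i$. The next two lemmas do not require $x\in K$.

\begin{lemma}[Unbiasedness]\label{lem:unb}
If $k_J=d$, and in particular if $T\ge d$, then $\E Y_i=X_i$.
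\end{lemma}
\begin{proof}
The average of \eqref{eq:Y} over $\tau$ is $\mu_J$. If $k_J=d$, then $\mu_J=A_J^\top b_J$, which has mean $X_i$.
\end{proof}

\begin{lemma}[Mean Squared Error]\label{lem:mse}
We have $MSE\le\frac{12}{nT}\sum_{i=1}^n(S_i+4^{-r})$.
\end{lemma}
\begin{proof}
For $j\le j'$, the random coefficients with indices $j$ and $j'$ in \eqref{eq:Y} have covariance $1/p_j-1$. Therefore
\[
\E\|Y_i-x\|^2=R_J+\sum_{j=1}^J\Big(\frac1{p_j}-\frac1{p_{j-1}}\Big)\E\|\mu_J-\mu_{j-1}\|^2 .
\]
We have $1/p_j-1/p_{j-1}\le nk_j/T$, $k_j\le2k_{j-1}$ and $\sum_{j=1}^Jk_j\le3k_J$. Hence
\[
\E\|Y_i-x\|^2\le R_J+\frac nT(4S+6k_JR_J).
\]
If $k_J=d$, there is no bias and $R_J\le dh^2$. As $T\le nd$, the right side is at most $\frac nT(4S+7d^2h^2)$. If $k_J<d$, then $k_J\ge T$ and $k_JR_J\le S$. The squared bias is then at most $R_J\le S/T$, and the right side is at most $11nS/T$. By independence, $MSE$ is at most the average squared bias plus $n^{-2}\sum_i\E\|Y_i-X_i\|^2$.
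\end{proof}

It remains to bound $S$. We use two properties of projections, proved in Appendix~\ref{app}.

\begin{lemma}[Projections]\label{lem:proj}
Let $D$ be compact and convex with $0\in D$, and let $f(t)=\E\|\Pi_D(tG)\|^2$.
\begin{enumerate}
\item[(a)] For every $z$, the function $\|\Pi_D(tz)\|$ is nondecreasing in $t>0$, and $\|\Pi_D(tz)\|/t$ is nonincreasing.
\item[(b)] If $t_1,t_2,\dots>0$ satisfy $t_{j+1}\le t_j/\sqrt2$, then $\sum_jf(t_j)/t_j\le7w(D)$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Total Error of the Centers]\label{lem:S}
If $x\in K$, then $S\lesssim w(K)^2+4^{-r}$.
\end{lemma}
\begin{proof}
Let $D=K-x$, and let $f$ be as in Lemma~\ref{lem:proj}.

\emph{One step.} Fix $1\le j\le J'$, write $k=k_j$, and condition on $e=\mu_{j-1}-x$. If $e\ne0$, rotational invariance gives
\[
z_j-x=\Big(1-\frac dk\chi\Big)e+\rho v+\varepsilon,\qquad
\rho=\frac dk\sqrt{\chi(1-\chi)}\,\|e\|.
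\]
Here $\chi=\|A_je\|^2/\|e\|^2$ has the $\mathrm{Beta}(k/2,(d-k)/2)$ law, $v$ is a uniform unit vector in $e^\perp$ independent of $\chi$, and the rounding term satisfies $\|\varepsilon\|^2\le d^2h^2/k$. The moments of $\chi$ give
\[
\E\Big(1-\frac dk\chi\Big)^2\le\frac2k,\qquad \E\rho^2\le\frac dk\|e\|^2.
\]
Represent $v$ as $G_\perp/\|G_\perp\|$, where $G_\perp$ is the component of $G$ in $e^\perp$. Then
\[
\E\|\sqrt d\,v-G\|^2\le1+\E(d-\|G_\perp\|^2)^2/d\le3.
\]
Since $\Pi_D$ is $1$-Lipschitz, Lemma~\ref{lem:proj}(a) gives, for every $t>0$,
\[
\E\|\Pi_D(\rho v)\|^2
\le\Big(1+\frac{\E\rho^2}{dt^2}\Big)\E\|\Pi_D(t\sqrt d\,v)\|^2
\le\Big(1+\frac{\|e\|^2}{kt^2}\Big)(2f(t)+6t^2).
\]
Now $\mu_j-x=\Pi_D(z_j-x)$ has norm at most $\|\Pi_D(\rho v)\|+|1-\frac dk\chi|\,\|e\|+\|\varepsilon\|$. If $e=0$, only the last term is present. Squaring and averaging over $e$, we obtain
\begin{equation}\label{eq:step}
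R_j\le6f(t)+18t^2+\frac{6f(t)/t^2+24}{k_j}R_{j-1}+\frac{3d^2h^2}{k_j}.
\end{equation}

\emph{Choice of $t$.} The ratio $f(t)/t^2$ is continuous and nonincreasing, and tends to $0$ at infinity. If it takes the value $k_j/48$, let $t_j$ be a point where it does. Otherwise it is always below $k_j/48$; in that case put $t_j=0$ and let $t\downarrow0$ in \eqref{eq:step}. Since $k_j=2k_{j-1}\ge256$, both cases give
\begin{equation}\label{eq:rec}
k_jR_j\le10\,k_jf(t_j)+\tfrac12k_{j-1}R_{j-1}+3d^2h^2.
\end{equation}

\emph{Summation.} If $t_{j+1}>0$, then $t_j>t_{j+1}$ and
\[
k_jt_j^2=48f(t_j)\ge48f(t_{j+1})=2k_jt_{j+1}^2.
\]
Thus Lemma~\ref{lem:proj}(b) applies to the positive $t_j$, and
\[
\sum_jk_jf(t_j)=48\sum_{j:\,t_j>0}\Big(\frac{f(t_j)}{t_j}\Big)^2\le48\,(7w(K))^2.
\]
Sum \eqref{eq:rec} over $j$ and move $S/2$ to the left. The claim follows from $J'\le d$ and $R_0\le2\pi w(K)^2$.
\end{proof}

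\section{Communication Protocol}\label{sec:comm}

Each entry of a block is a multiple of $h$ in $[-1,1]$, so it fits in a word of
\[
r'=r+\lceil2\log_2d\rceil+2
\]
bits. The seed determines which blocks are sent, so no indices or lengths are transmitted.

\begin{theorem}[One Encoder for All Domains]\label{thm:upper}
Let $1\le T\le nd$, and let $Q$ be as in \eqref{eq:main}. The encoders of Section~\ref{sec:enc} have cost at most $r'T(4+\log_2Q)$. Let $K_1,\dots,K_n$ be any domains with $X_i\in K_i$. Decoding node $i$ with $\conv K_i$ gives
\[
MSE\le\frac{c_1}{T}\Big(\frac1n\sum_{i=1}^nw(K_i)^2+4^{-r}\Big),
\]
where $c_1\ge1$ is an absolute constant. The decoder uses at most $\log_2d$ projections per node, and it is unbiased if $T\ge d$.
\end{theorem}
\begin{proof}
The statements about error and bias follow from Lemmas~\ref{lem:unb}, \ref{lem:mse} and \ref{lem:S}. The expected number of words is $\sum_{j=1}^J\min\{nk_j,T\}$. Among the indices $j<J$, those with $k_j\le T/n$ contribute a geometric sum of at most $2T$. The others satisfy $\max\{1,T/n\}<k_j<\min\{d,T\}$. The ratio of these endpoints is $Q$, so there are at most $1+\log_2Q$ such indices. Each of them, and also $j=J$, contributes at most $T$.
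\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Domains Known Only to the Server}

Table~\ref{tab} combines Theorem~\ref{thm:upper} with standard width estimates. The messages are the same in every row. The center, radius, basis and vertices are used only in decoding. By comparison, if the nodes send $T\le nd/2$ words in total, the worst-case error in Example~\ref{ex:linear} has order $d\sigma^2/T$ on every domain of radius $\sigma$, whatever its shape.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|}
\hline
Domain (around any center) & $T\cdot MSE$\\
\hline
Ball of radius $\sigma$ & $d\sigma^2$\\
Ellipsoid with semi-axes $a_1,\dots,a_d$ & $\sum_ja_j^2$\\
Norm at most $\sigma$, $s$-sparse in an orthonormal basis & $\sigma^2s\log(ed/s)$\\
Convex hull of $N$ points of norm at most $\sigma$ & $\sigma^2\log N$\\
$a\times b$ matrices of rank at most $s$ and Frobenius norm at most $\sigma$ & $\sigma^2s(a+b)$\\
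\hline
\end{tabular}
\caption{Error bounds with $T(4+\log_2Q)$ words, up to a constant factor and an additive $4^{-r}$.}
\label{tab}
\end{table}

\subsection{Domains Known to the Nodes}

The following comparison point is proved in Appendix~\ref{app}. The main theorem does not depend on it.

\begin{proposition}[Tailored Encoders]\label{prop:known}
Let $K$ be a domain with at least two points, and let $1\le T\le n$. Allow the encoders to depend on $K$, and measure the cost on inputs from $K$. There is a protocol with $C\lesssim T$ and $MSE\lesssim w(K)^2/T$ on $K$. Every protocol with $MSE\le w(K)^2/T$ on $K$ has $C\ge T/36-d/2$.
\end{proposition}

So for $36d\le T\le cn$, where $c>0$ is a small absolute constant, error $w(K)^2/T$ costs $\Theta(T)$ bits on each such domain. In this range $Q=d$.

\section{Optimal Encoders}\label{sec:opt}

We now show that the cost in Theorem~\ref{thm:upper} has the best possible order.

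\begin{theorem}[Optimal Cost of Universal Encoders]\label{thm:main}
There is an absolute constant $Q_0$ with the following property. If $Q=\min\{n,d,T,nd/T\}\ge Q_0$ and $\log_2d\le r\le\min\{d,T\}$, then
\[
C^*(n,d,T,r)\asymp rT\log Q.
\]
\end{theorem}

The lower bound comes from the next inequality. Throughout this section, $\sigma_l=4^{-l}$.

\begin{theorem}[Division of the Budget]\label{thm:budget}
Consider any encoders on $\B$ with cost $C$. Let $L\ge1$ and $1\le m\le d$ be integers, and let $\mathcal K$ be the set of powers of two in $[12+4\ln L,\ m]$. For $1\le l\le L$ and $k\in\mathcal K$, let $\mathcal E_{lk}>0$ be such that every domain with
\[
\diam K\le3\sigma_l,\qquad w(K)\le7\sigma_l\sqrt k
\]
admits a decoder with $MSE\le\mathcal E_{lk}$ on $K$. Then
\[
\sum_{l=1}^L\sum_{k\in\mathcal K}\left(k\min\Big\{n,\frac{\sigma_l^2}{\mathcal E_{lk}}\Big\}-864\,m\right)_+\le13000\,C.
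\]
\end{theorem}

One can read $\sigma_l^2/\mathcal E_{lk}$ as a number of samples, each costing $k$ bits. The theorem limits how far the same bits can serve different pairs $(l,k)$.

\subsection{Three Tools}

First, suppose that under $P$ the vector $\xi$ is standard Gaussian, or has independent coordinates in $[-1,1]$. The subgaussian bound on its moment generating function and the variational formula for relative entropy give the standard inequality
\begin{equation}\label{eq:transport}
\|\E_{P'}\xi-\E_P\xi\|^2\le2\,\mathrm{KL}(P'\|P)\qquad\text{for every }P'.
\end{equation}

Second, we use the van Trees inequality \cite{GL} in the following form. A proof is in Appendix~\ref{app}.

\begin{lemma}[Van Trees]\label{lem:vt}
Let the density $q$ of $U\in\R^m$ be a finite Gaussian mixture. Given $U=u$, let $M_1,\dots,M_n$ be independent and discrete, with laws $q_i(\cdot|u)$. Suppose that $F:\R^m\to\R^m$ and each function $q_i(a|\cdot)$ are bounded and have bounded continuous derivatives. Then every $\R^m$-valued function $Y$ of the messages satisfies
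\[
(\E\dv F(U))^2\le\E\|Y-F(U)\|^2\Big(\E\|\nabla\ln q(U)\|^2+\sum_i\E\|\nabla_u\ln q_i(M_i|U)\|^2\Big),
\]
whenever the expectations on the right are finite. The same holds if the hypotheses are satisfied conditionally on a further random element, over which all expectations also average.
\end{lemma}

The third tool shows that an observation carrying little information is hardly more useful when the observed point is known to lie in a random tree. Consider a rooted tree of depth $s+1$ in which each vertex at depth $j$ has $N_j$ children, for $0\le j\le s$. Label the edges independently and uniformly from a finite set, and let $\tree$ be the labelled tree. Let $\zeta=(\zeta_0,\dots,\zeta_s)$ be the labels on the path to an independent uniform leaf. An observation $O$ is drawn with density $p(o|\zeta)$. The densities $p(o|\zeta_{\le j})$ and $p(o)$ below are not conditioned on $\tree$, so they correspond to independent uniform labels.

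\begin{lemma}[Random Trees]\label{lem:tree}
For $\lambda_0,\dots,\lambda_s>0$, put
\[
\delta=\Prob\big(p(O|\zeta_{\le j})>\lambda_jp(O)\text{ for some }j\big),\qquad
\epsilon=\sum_{j=0}^s\frac{\lambda_j}{N_0\cdots N_j}.
\]
Every vector-valued function $g=g(\zeta)$ with $\|g\|\le1$ satisfies
\[
\E\big\|\E[g|O,\tree]-\E[g|O]\big\|^2\le8\delta+4\sqrt\epsilon.
\]
\end{lemma}
\begin{proof}
Let $\bar g(\zeta,o)=g(\zeta)-\E[g|O=o]$, so that $\|\bar g\|\le2$. Let $H(o)$ be the average of $\bar g(\zeta,o)p(o|\zeta)$ over the leaves of $\tree$. Then $\E H(o)=0$, and Bayes' formula gives
\[
\E\big\|\E[g|O,\tree]-\E[g|O]\big\|=\int\E\|H(o)\|\,do.
\]
Call $(\zeta,o)$ \emph{good} if $p(o|\zeta_{\le j})\le\lambda_jp(o)$ for all $j$. Write $H=H'+H''$, where $H'$ contains the good terms. We have $\int\E\|H''\|\,do\le2\delta$, and hence $\int\E\|H''-\E H''\|\,do\le4\delta$.

Expand $\E\|H'-\E H'\|^2$ as an average of covariances over pairs of leaves. Paths with no common edge contribute zero. The fraction of pairs whose paths share exactly $j+1$ edges is at most $1/(N_0\cdots N_j)$. For such a pair the covariance is at most
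\[
\E\Big\|\E\big[\bar g(\zeta,o)p(o|\zeta)1_{\rm good}\,\big|\,\zeta_{\le j}\big]\Big\|^2\le4\lambda_jp(o)^2.
\]
Indeed, the inner expectation has norm at most $2p(o|\zeta_{\le j})$, and it vanishes unless $p(o|\zeta_{\le j})\le\lambda_jp(o)$. It follows that $\E\|H'-\E H'\|\le2\sqrt\epsilon\,p(o)$.

Thus $\int\E\|H\|\,do\le4\delta+2\sqrt\epsilon$. Finally, a norm that is at most $2$ has square at most twice itself.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:budget}}

We may assume $C<\infty$. We work in $\R^m\subset\R^d$. Projecting the server's output onto this subspace cannot increase the error on inputs from it.

\paragraph{Step 1: one distribution pays for all pairs $(l,k)$.}
Let $\xi_1,\dots,\xi_L$ be independent and uniform on $\{-1,1\}^m$, and put
\begin{equation}\label{eq:Z}
Z=\frac1{\sqrt m}\sum_{l=1}^L\sigma_l\xi_l\in\B.
\end{equation}
In Steps 1--3, $M_i$ denotes $\alpha_i(Z,\omega)$. Define
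\[
\iota_{il}=\ln\frac{\Prob(M_i\mid\xi_{\le l},\omega)}{\Prob(M_i\mid\xi_{<l},\omega)},\qquad
I_{il}=\E\iota_{il}=I(\xi_l;M_i\mid\xi_{<l},\omega).
\]
Let $a_i$ be the probability over $\omega$ that $M_i$ is a nonconstant function of $Z$. For such a seed, prefix-freeness forces $|M_i|\ge1$. This observation, the chain rule and the source coding bound give
\begin{equation}\label{eq:info}
\sum_ia_i\le C,\qquad\sum_{i,l}I_{il}=\sum_iH(M_i|\omega)\le C.
\end{equation}

Next define
\[
\delta_{ilk}=\Prob\big(\iota_{i,l+j}>2^jk\text{ for some }0\le j\le L-l\big).
\]
We have $\E e^{-\iota_{il}}\le1$. The function $t-1+e^{-t}$ is nonnegative, and it is at least $t/2$ for $t\ge2$. Hence $\E[\iota_{il}1_{(\iota_{il}\ge2)}]\le2I_{il}$. The elements of $\mathcal K$ that are smaller than $2^{-j}t$ sum to at most $2^{1-j}t\,1_{(t\ge2)}$. A union bound over $j$ therefore yields
\begin{equation}\label{eq:charge}
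\sum_{i,l}\sum_{k\in\mathcal K}k\,\delta_{ilk}
\le\sum_{i,l'}\sum_{j\ge0}2^{1-j}\,\E[\iota_{il'}1_{(\iota_{il'}\ge2)}]\le8C.
\end{equation}

\paragraph{Step 2: a domain for the pair $(l,k)$.}
Fix $l$ and $k$. Take a random tree $\tree$ with $s=L-l$, labels in $\{-1,1\}^m$, and
\[
N_j=\lceil\exp(4k2^j)\rceil.
\]
Draw $\xi_{<l}$ independently. Reading the labels on a path as $\xi_l,\dots,\xi_L$ assigns a point \eqref{eq:Z} to each leaf. Let $K$ be the set of these points. The point $Z$ at a uniform leaf has the same unconditional distribution as in Step 1.

The set $K$ lies in a ball of radius $\frac43\sigma_l$, so $\diam K\le3\sigma_l$. The digit $\xi_{l+j}$ takes at most $N_0\cdots N_j\le\exp(10k2^j)$ values in the tree. A set of $N$ unit vectors has width at most $\sqrt{2\ln N}$. Consequently,
\[
w(K)\le\sum_{j\ge0}\sigma_l4^{-j}\sqrt{20k2^j}\le7\sigma_l\sqrt k.
\]
Every realization of $K$ therefore admits a decoder with error at most $\mathcal E_{lk}$.

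\paragraph{Step 3: what one message reveals on this domain.}
Put
\[
W=(\omega,\xi_{<l}),\qquad g=\xi_l/\sqrt m,\qquad\theta=\sqrt k/4,\qquad U=\theta g+G,
\]
where $G\sim N(0,I_m)$ is independent of everything else. Let $\phi$ be the density of $G$. Conditionally on $W$, apply Lemma~\ref{lem:tree} with $O=(U,M_i)$ and $\lambda_j=\exp(k(2^{j+1}+1))$. Then
\[
\epsilon\le\sum_{j\ge0}\exp\big(-k(3\cdot2^{j+1}-5)\big)\le2e^{-k}.
\]
With the conditioning on $W$ suppressed, we have
\[
\ln\frac{p(O|\zeta_{\le j})}{p(O)}
=\ln\frac{\phi(U-\theta g)}{\phi(U)}
+\sum_{j'=0}^j\iota_{i,l+j'}
+\ln\frac{\phi(U)\Prob(M_i)}{p(U,M_i)}.
\]
The first term is $N(k/32,k/16)$, so it exceeds $k$ with probability at most $e^{-k}$. The same is true of the last term, whose exponential has mean at most $1$. Neither term depends on $j$. Outside the event defining $\delta_{ilk}$, the middle term is at most $k(2^{j+1}-1)$ for every $j$. After averaging over $W$, the lemma gives
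\begin{equation}\label{eq:t1}
\E\big\|\E[g|U,M_i,W,\tree]-\E[g|U,M_i,W]\big\|^2\le8\delta_{ilk}+22e^{-k/2}.
\end{equation}
The same argument with a constant message gives
\begin{equation}\label{eq:t2}
\E\big\|\E[g|U,W,\tree]-\E[g|U,W]\big\|^2\le22e^{-k/2}.
\end{equation}
Given $(U,W)$, the coordinates of $\xi_l$ are independent. Also, $U$ and $M_i$ are independent given $(\xi_l,W)$. So \eqref{eq:transport} gives
\begin{equation}\label{eq:t3}
\E\big\|\E[g|U,M_i,W]-\E[g|U,W]\big\|^2\le\frac2mI(\xi_l;M_i|U,W)\le\frac{2I_{il}}m.
\end{equation}

Define
\[
\Delta_{ilk}=\E\big\|\E[g|U,M_i,W,\tree]-\E[g|U,W,\tree]\big\|^2.
\]
Inequalities \eqref{eq:t1}--\eqref{eq:t3} hold for each fixed seed, with the conditional versions of $\delta_{ilk}$ and $I_{il}$. Seeds for which $M_i$ is constant contribute nothing to $\Delta_{ilk}$. Combining the three inequalities for the remaining seeds, we get
\begin{equation}\label{eq:Delta}
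\Delta_{ilk}\le24\,\delta_{ilk}+132\,a_ie^{-k/2}+6I_{il}/m.
\end{equation}

We also need that $U$ and the tree leave $g$ uncertain. By \eqref{eq:transport} and $k\le m$,
\[
\E\|\E[g|U,W]\|^2\le\frac2mI(\xi_l;U)\le\frac{\theta^2}m\le\frac1{16}.
\]
Since $\|g\|=1$ and $k\ge12$, inequality \eqref{eq:t2} then implies
\begin{equation}\label{eq:v}
v:=\E\big\|g-\E[g|U,W,\tree]\big\|^2\ge1-\frac18-44e^{-k/2}\ge\frac34.
\end{equation}

\paragraph{Step 4: from messages to estimation error.}
Given $(U,W,\tree)$, draw the inputs $X_1,\dots,X_n$ independently from the conditional law of $Z$. This law gives each leaf a weight proportional to $e^{\theta\langle U,g\rangle}$. The inputs lie in $K$, and the inputs and $K$ are jointly independent of the seed. Each tuple $(X_i,U,W,\tree)$ has the law of $(Z,U,W,\tree)$, so Step 3 applies to each node's message.

We apply Lemma~\ref{lem:vt} conditionally on $(W,\tree)$, with $F(U)=\E[Z|U,W,\tree]$. In the notation of Step 3, differentiation gives
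\[
\nabla\ln q(U)=-\E[G|U,W,\tree],\qquad
\nabla_u\ln q_i(M_i|U)=\theta\big(\E[g|U,M_i,W,\tree]-\E[g|U,W,\tree]\big).
\]
The first has second moment at most $m$, and the second has second moment $\theta^2\Delta_{ilk}$. The point $Z$ is the sum of a function of $W$, the vector $\sigma_lg$, and a remainder of norm at most $\sigma_l/3$. By \eqref{eq:v} and $v\le1$,
\[
\E\dv F(U)=\theta\,\E\big\langle Z,\ g-\E[g|U,W,\tree]\big\rangle
\ge\theta\sigma_l\Big(v-\frac{\sqrt v}3\Big)\ge\frac{\theta\sigma_l}3.
\]
Hence the output $Y$ of the decoder for $K$ satisfies
\[
\E\|Y-F(U)\|^2\ge\frac{\sigma_l^2}{9\,(16m/k+\sum_i\Delta_{ilk})}.
\]
On the other hand, the inputs are conditionally independent with mean $F(U)$, and they lie in a ball of radius $\frac43\sigma_l$. Thus
\[
\E\|Y-F(U)\|^2\le2\mathcal E_{lk}+\frac{4\sigma_l^2}n
\le\frac{6\sigma_l^2}{\min\{n,\sigma_l^2/\mathcal E_{lk}\}}.
\]
Comparing the two bounds gives
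\begin{equation}\label{eq:one}
k\min\{n,\sigma_l^2/\mathcal E_{lk}\}-864\,m\le54\,k\sum_i\Delta_{ilk}.
\end{equation}

\paragraph{Step 5: summation.}
We have $\sum_{k\in\mathcal K}k\le2m$. Since $ke^{-k/2}\le2e^{-k/4}$ and $k\ge12+4\ln L$, we also have $L\sum_{k\in\mathcal K}ke^{-k/2}\le4e^{-3}<1/5$. By \eqref{eq:info}, \eqref{eq:charge} and \eqref{eq:Delta},
\[
\sum_{i,l}\sum_{k\in\mathcal K}k\,\Delta_{ilk}\le(192+27+12)\,C=231\,C.
\]
The right side of \eqref{eq:one} is nonnegative, so we may take positive parts and sum. As $54\cdot231<13000$, the theorem follows. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

For the upper bound, apply Theorem~\ref{thm:upper} with $c_1T$ in place of $T$. This is allowed when $Q_0\ge c_1$, and it multiplies $Q$ by at most $c_1$. Since $r\ge\log_2d$, we have $r'\lesssim r$.

For the lower bound, put $d_T=\min\{d,T\}$, so that $Q=d_T/\max\{1,T/n\}$. Apply Theorem~\ref{thm:budget} with
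\[
L=\lfloor r/2\rfloor,\qquad m=\lfloor10^{-7}d_T\rfloor.
\]
For $l\le L$ we have $4^{-r}\le\sigma_l^2$, so universality allows $\mathcal E_{lk}=50\,\sigma_l^2k/T$.

Consider the powers of two $k$ in $[d_T/\sqrt Q,\ m]$. If $Q_0$ is large enough, there are at least $\frac14\log_2Q$ of them. They belong to $\mathcal K$, since $k\ge\sqrt{d_T}\ge12+4\ln d_T$ and $L\le d_T$. They also satisfy $k\ge T/n$. For each such $k$ and each $l$, the summand in Theorem~\ref{thm:budget} is at least $T/50-864m\ge T/100$. Therefore
\[
13000\,C\ge L\cdot\frac{\log_2Q}4\cdot\frac T{100},
\]
which gives $C\gtrsim rT\log Q$. \qed

\begin{remark}[Known Width]\label{rem:width}
The logarithm remains when the nodes know the width. Suppose that $Q\ge Q_0$ and that we only require $MSE\le1/T$ on domains with $w(K)\le1$. Use the same $m$ and the same values of $k$, with $L=\lfloor d_T\rfloor$. For each $k$, take the least $l$ with $49\sigma_l^2k\le1$. Then $\sigma_l^2k>1/784$ and we may take $\mathcal E_{lk}=1/T$. The corresponding summand is at least $T/784-864m\ge T/1000$, so $C\gtrsim T\log Q$.
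\end{remark}

\section{Further Considerations}\label{sec:further}

\subsection{Domains Unknown to the Server}

The server can learn a suitable domain from a few complete vectors, sent in the same round as the other messages.

\begin{theorem}[Learning the Domain]\label{thm:learn}
Let $d^2\le T\le nd$. There are encoders of cost at most $r'T(6+\log_2Q)$ with the following property. For every finite nonempty family $\mathcal F$ of domains with $\ln|\mathcal F|\le T/d^2$, a single unbiased decoder achieves
\[
MSE\lesssim\frac{w(K)^2+4^{-r}}T\qquad\text{on every }K\in\mathcal F.
\]
\end{theorem}
\begin{proof}
Let $\tilde X_i$ be $X_i$ rounded to the nearest point of $h\mathbb Z^d$, and put $\delta=h\sqrt d$. The seed selects $s=\lceil T/d\rceil$ nodes uniformly with replacement, independently of the other randomness. These nodes send $\tilde X_i$ in addition to their messages from Section~\ref{sec:enc}. This takes at most $2T$ more words.

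Say that a set \emph{fits} node $i$ if its distance to $\tilde X_i$ is at most $\delta$. The server chooses $\hat K\in\mathcal F$ of least width among the sets that fit all selected nodes, or any member if there is no such set. It decodes every node with $K'=\conv\hat K+2\delta\B$. This is unbiased by Lemma~\ref{lem:unb}.

Suppose that the data lie in $K\in\mathcal F$, and put $V=w(K)^2+4^{-r}$. Since $K$ fits all nodes, \eqref{eq:width} gives $w(K')^2\lesssim V$. Condition on the selected nodes. If $\hat K$ fits node $i$, then $X_i\in K'$, and Lemma~\ref{lem:S} gives $S_i\lesssim V$. For any other node we use that $K$ and $K'$ intersect, since both contain a selected vector. Thus $R_j\le(\diam K+\diam K')^2\lesssim V$ for $j\le J'$, and $S_i\lesssim dV$.

Let $\varphi$ be the fraction of nodes that $\hat K$ does not fit. A union bound gives $\Prob(\varphi>t)\le|\mathcal F|e^{-st}$. Hence $\E\varphi\le(1+\ln|\mathcal F|)/s\le2/d$. Lemma~\ref{lem:mse} now gives $MSE\lesssim(1+d\,\E\varphi)V/T\lesssim V/T$.
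\end{proof}

For instance, cover $\B$ by finitely many compact subsets of diameter at most $2^{-r}/\sqrt d$, and let $\mathcal F$ consist of their nonempty unions. Every domain $K$ lies in a member of $\mathcal F$ of width at most $w(K)+2^{-r}$. So once $T$ exceeds a threshold depending only on $d$ and $r$, Theorem~\ref{thm:main} also holds when the decoder is required to be independent of $K$.

That threshold is exponential in $dr$. Smaller families need much less. To handle all convex hulls of $N$ unknown points of $\B$, round the vertices to a $2^{-r}/\sqrt d$-net and enlarge the hulls within $\B$ by the same amount. Then $\ln|\mathcal F|\lesssim Ndr'$, and a threshold of order $Nd^3r'$ suffices.

\subsection{Open Questions}

We have not optimized the constants, and the value of $Q_0$ given by the proof is very large. Our encoder uses uniformly random rotations, and we do not know whether fast structured rotations satisfy Lemma~\ref{lem:S}. We also leave open whether the bound in Remark~\ref{rem:width} is attained, and how far the condition $\ln|\mathcal F|\le T/d^2$ can be relaxed.

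\appendix
\section{Additional Proofs}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:proj}]
(a) Let $0<s<t$, $a=\Pi_D(sz)$ and $b=\Pi_D(tz)$. Adding the optimality conditions $\langle z-a/s,b-a\rangle\le0$ and $\langle z-b/t,a-b\rangle\le0$ gives $\langle a/s-b/t,a-b\rangle\le0$. By Cauchy--Schwarz,
\[
(\|a\|-\|b\|)\big(\|a\|/s-\|b\|/t\big)\le0.
\]
As $s<t$, this forces $\|a\|\le\|b\|\le(t/s)\|a\|$.

(b) For $\lambda\ge0$, let
\[
\psi(\lambda)=\E\max_{y\in D}\Big(\langle G,y\rangle-\frac\lambda2\|y\|^2\Big).
\]
Then $\psi\ge0$ and $\psi(0)=w(D)$. For $\lambda>0$ the maximizer is $\Pi_D(G/\lambda)$. Put $\lambda_0=0$ and $\lambda_j=1/t_j$. Using the maximizer for $\lambda_j$ in the problem for $\lambda_{j-1}$ gives
\[
\psi(\lambda_{j-1})-\psi(\lambda_j)\ge\frac{\lambda_j-\lambda_{j-1}}2f(t_j)\ge\frac{1-2^{-1/2}}2\cdot\frac{f(t_j)}{t_j}.
\]
Sum over $j$ and use $2/(1-2^{-1/2})<7$.
\end{proof}

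\begin{proof}[Proof of Lemma~\ref{lem:vt}]
For a tuple $a$ of messages, let $q_a(u)=q(u)\prod_iq_i(a_i|u)$. Integration by parts gives
\[
\int\langle Y(a)-F(u),\nabla q_a(u)\rangle\,du=\int q_a(u)\dv F(u)\,du.
\]
Sum over $a$, and average over the further random element if there is one. We obtain
\[
\E\dv F(U)=\E\Big\langle Y-F(U),\ \nabla\ln q(U)+\sum_i\nabla_u\ln q_i(M_i|U)\Big\rangle.
\]
Given $U$ and the further element, the terms of the sum are independent and centered. So the $n+1$ gradients are orthogonal in $L^2$, and Cauchy--Schwarz finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:known}]
Fix $\mu\in K$. The convex hull form of the majorizing measure theorem \cite{Tal} provides vectors $v_1,v_2,\dots$ with $\|v_j\|^2\lesssim w(K)^2/\log_2(j+1)$ such that $K-\mu$ lies in the closed convex hull of $\{0,v_1,v_2,\dots\}$. Since $v_j\to0$, we can write $X_i-\mu=\sum_j\lambda_jv_j$ with $\lambda_j\ge0$ and $\sum_j\lambda_j\le1$.

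The seed activates each node independently with probability $p=T/n$. An active node sends the index $j$ with probability $\lambda_j/\log_2(j+1)$, using $O(\log(j+1))$ bits, and otherwise sends a one-bit flag. The total expected cost is $O(T)$. The server decodes index $j$ as $\mu+p^{-1}\log_2(j+1)v_j$, and decodes a flag or silence as $\mu$. This is unbiased and has variance $O(w(K)^2/p)$. Averaging over the nodes proves the first claim.

For the second claim, let $x(z)$ be a measurable maximizer of $\langle z,\cdot\rangle$ over $K$. Put $X_i=x(U+G_i)$, where $U,G_1,\dots,G_n$ are independent standard Gaussian vectors, and let $F(U)=\E[X_1|U]$. By the symmetry between $U$ and $G_1$,
\[
\E\dv F(U)=\E\langle G_1,X_1\rangle=w(K)/\sqrt2.
\]
Given the seed, $\nabla_u\ln q_i(M_i|U)=\E[G_i|M_i,U,\omega]$. By \eqref{eq:transport}, its second moment is at most $2H(M_i|\omega)$. Lemma~\ref{lem:vt} and \eqref{eq:width} give
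\[
\frac{w(K)^2}{2(d+2C)}\le\E\|Y-F(U)\|^2\le\frac{2w(K)^2}T+\frac{\diam(K)^2}n\le\frac{9w(K)^2}T.
\]
Since $w(K)>0$, this yields $C\ge T/36-d/2$.
\end{proof}

\end{document}
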